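# The central limit theorem for coordinatewise conjugate Gibbs samplers is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a normal linear model in which every error variance and prior variance is a product of independent Inverse-Gamma$(\alpha,1)$ parameters and their reciprocals. The Gibbs sampler that updates one scalar at a time needs only normal and generalized inverse Gaussian draws. We show that, for each $\alpha\in(0,1]$, no algorithm can decide from the design matrix whether this sampler satisfies a central limit theorem (CLT) for the posterior mean of the first regression coefficient. This remains so when the dimensions, the response, the variance structure and all but four entries of an integer design matrix are suitably fixed. No algorithm can even separate two extreme cases. In the first, the chain mixes at a stretched exponential rate and every function with $2+\delta$ moments has a CLT. In the second, it mixes no faster than $m^{-\alpha}$ and the CLT fails even for bounded functions.

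**MSC 2020 subject classifications:** Primary 60J22; secondary 60F05, 62F15, 03D35.

**Keywords and phrases:** Markov chain CLT, scale mixture of normals, weak Poincaré inequality, word problem.

## 1. Introduction

Let $y\in\mathbb R^n$ be a response vector and $X$ an $n\times p$ design matrix. We study the hierarchical model

$$y\mid\beta,\tau^2\sim \mathcal N_n\big(X\beta,\operatorname{diag}(v_1,\dots,v_n)\big),\tag{1.1}$$
$$\beta\mid\tau^2\sim \mathcal N_p\big(0,\operatorname{diag}(v_{n+1},\dots,v_{n+p})\big),\tag{1.2}$$
$$\tau_l^2\overset{iid}{\sim}\text{Inverse-Gamma}(\alpha,1),\qquad l=1,\dots,q,\tag{1.3}$$

where $v_i=\prod_l(\tau_l^2)^{Z_{il}}$ and $Z$ is a known matrix with entries in $\{-1,0,1\}$. This is regression with log-linear variances [14] and a scale mixture prior. For example, take $\alpha=1$, error variance $\tau_1^2$, and prior variance $\tau_1^2/\tau_{j+1}^2$ for $\beta_j$. The result is the Bayesian lasso of Park and Casella [23] with $\lambda^2=2$.

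Every scalar full conditional is a standard distribution, which suggests the following algorithm.

**One iteration of the coordinatewise Gibbs sampler**

1. For $j=1,\dots,p$, draw $\beta_j$ from its normal full conditional.
2. For $l=1,\dots,q$, draw $\tau_l^2$ from its generalized inverse Gaussian full conditional, whose density is proportional to $t^{c-1}e^{-at-b/t}$ for some $a,b,c$.

We also allow any other fixed order of the $p+q$ draws. Write $\{\theta_m\}$ for the chain, $\pi$ for the posterior, and $\pi f$ for the posterior mean of $f$. We say that *the CLT holds for $f$* if, for some $\phi^2\in[0,\infty)$,

$$m^{-1/2}\sum_{i=0}^{m-1}\big(f(\theta_i)-\pi f\big)\xrightarrow{d}\mathcal N(0,\phi^2).\tag{1.4}$$

The usual Monte Carlo standard errors rest on (1.4). We measure the speed of the stationary chain by its strong mixing coefficient,

$$\operatorname{mix}(m)=\sup_{A,B}\big|\Pr(\theta_0\in A,\theta_m\in B)-\pi(A)\pi(B)\big|.$$

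Khare and Hobert [17] proved that Park and Casella's sampler, which draws $\beta$ in one block, is geometrically ergodic for $n\ge3$ and every $p$, $X$ and $\lambda$. Their purpose was to justify (1.4), and they proposed doing the same for other shrinkage priors. Similar results now cover many normal scale mixture models [4, 7, 12, 21, 24], and there are quantitative bounds for the lasso [11, 18]. Each of these treats a particular family. One would like a general test that takes a conjugate model and its data and reports whether (1.4) holds. Our main result rules out such a test, already for the sampler above.

**Proposition 1.** *Fix $\alpha\in(0,1]$ and a finitely presented group $G$. There are $n,p,q$, a matrix $Z$, a response $y\in\{0,1\}^n$, and an algorithm that turns each word $w$ in the generators of $G$ into an integer design matrix $X_w$, with the following properties. Only four entries of $X_w$ depend on $w$. The posterior is proper, and $\beta_1$ has posterior moments of all orders. For every fixed order of the draws, the coordinatewise Gibbs chain is Harris ergodic, and there are $c,C>0$, depending on $w$, such that:*

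*(a) If $w=1$ in $G$, then $\operatorname{mix}(m)\le C\exp(-m^c)$. The CLT holds for every $f$ such that $\pi|f|^{2+\delta}<\infty$ for some $\delta>0$.*

*(b) If $w\ne1$ in $G$, then $\operatorname{mix}(m)\ge cm^{-\alpha}$ for all large $m$. The CLT fails for $f=\beta_1$. It also fails for $f=1\{\beta\in B\}$ whenever $B$ is a bounded Borel set of positive Lebesgue measure.*

By the Novikov–Boone theorem (see [19]), there is a finitely presented $G$ for which no algorithm decides whether $w=1$. For this $G$, **no algorithm decides from $X_w$ whether the CLT holds for the posterior mean of $\beta_1$**.

Earlier impossibility results concern other objects. Bhatnagar, Bogdanov and Mossel [6] showed that estimating convergence times is computationally hard for finite chains specified by circuits. Undecidability is known for the stability of constrained random walks [13], the stabilization of switched linear systems [16], and the spectral gap of quantum lattice systems [10]. In those settings the dynamics can be programmed directly. Here we choose only a linear model, and its conjugate full conditionals dictate the dynamics.

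The slow mixing in (b) builds on a mechanism studied by Papaspiliopoulos and Roberts [22], in which two tightly coupled variables hold each other in the tail of the posterior. We arrange for the variance parameters to make and break such couplings, so that the sampler multiplies a stored vector by matrices. The matrices come from a variant of Mihailova's construction [20].

Section 2 collects general facts about the chain, and Section 3 proves Proposition 1. The group theory is in the appendix.

## 2. The coordinatewise Gibbs Markov chain

Put $\gamma_l=\log\tau_l^2$, $\theta=(\beta,\gamma)$ and $N=p+q$. This change of variables does not alter the sampler. For a fixed vector $\ell$, we have $\pi(\theta)\propto\exp\{\ell^T\gamma-H(\beta,\gamma)\}$, where

$$H(\beta,\gamma)=\sum_le^{-\gamma_l}+\sum_{i=1}^n\frac{(y-X\beta)_i^2}{2v_i}+\sum_{j=1}^p\frac{\beta_j^2}{2v_{n+j}}.$$

Distances between values of $\gamma$ are always in the supremum norm. Term by term,

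$$H(\beta,\gamma')\le e^{q|\gamma-\gamma'|_\infty}H(\beta,\gamma).\tag{2.1}$$

In the models of Section 3, all full conditionals are proper off the hyperplane $\{\beta_1=1\}$, which we delete from the state space. The transition density is then positive and continuous. Hence the chain is Harris ergodic [3], and the validity of (1.4) does not depend on the initial distribution. We take the chain to be stationary unless stated otherwise.

Let $P_i$ denote conditional expectation given all coordinates except the $i$th. It is an orthogonal projection on $L^2(\pi)$, and the Markov operator $P$ is the product of the $P_i$ in some order. Define

$$\mathcal E(f)=\sum_{i=1}^N\|f-P_if\|^2 .$$

The next lemma uses standard arguments for products of projections; compare [9].

**Lemma 1.** *For $f\in L^2(\pi)$,*

$$\mathcal E(f)\le N^2\big(\|f\|^2-\|Pf\|^2\big)\le N^2E\big(f(\theta_1)-f(\theta_0)\big)^2,$$

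*and $E(f(\theta_m)-f(\theta_0))^2\le4m\,\mathcal E(f)$.*

*Proof.* Number the projections so that $h_0=h$ and $h_i=P_ih_{i-1}$ give $h_N=Ph$. By Pythagoras,

$$D(h):=\|h\|^2-\|Ph\|^2=\sum_i\|h_{i-1}-h_i\|^2.$$

Thus $\|h-P_ih\|^2\le\|h-h_i\|^2\le ND(h)$, which gives the first inequality.

Put $a_m=\langle f,f-P^mf\rangle=\frac12E(f(\theta_m)-f(\theta_0))^2$. Then $\|f\|^2-\|P^mf\|^2\le2a_m$, which gives the second inequality. Finally,

$$\langle f,h-Ph\rangle=\sum_i\langle f-P_if,\,h_{i-1}-h_i\rangle\le\sqrt{\mathcal E(f)D(h)}.$$

Summing over $h=f,Pf,\dots,P^{m-1}f$ and using Cauchy–Schwarz yields $a_m\le\sqrt{2m\,\mathcal E(f)\,a_m}$. □

**Lemma 2.** *If $f\in L^2(\pi)$ and the CLT holds for $f$, then $\operatorname{Var}\sum_{i<m}f(\theta_i)=O(m)$.*

*Proof.* Assume $\pi f=0$. The transition density gives a minorization $P(\theta,\cdot)\ge\epsilon1_A(\theta)\nu(\cdot)$ on a ball $A$. In the split chain, let $\delta_i=1$ indicate that $\theta_{i+1}$ is drawn from $\nu$. Set $\zeta=\min\{i\ge0:\delta_i=1\}$ and $Y=\sum_{i=0}^\zeta f(\theta_i)$. Kac's formula says that $E_\nu\sum_{i=0}^\zeta h(\theta_i)$ is a constant multiple of $\pi h$. For a Harris ergodic chain and $f\in L^2(\pi)$, the CLT holds if and only if $E_\nu Y^2<\infty$ [5].

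The function $u(\theta)=E_\theta Y$ is defined $\pi$-almost everywhere, by Kac's formula applied to $|f|$. The martingale $E_\nu[Y\mid\theta_0,\dots,\theta_i,\delta_0,\dots,\delta_{i-1}]$ is bounded in $L^2$. It starts at $u(\theta_0)$ and has increments

$$1\{\zeta\ge i\}\big[f(\theta_i)+(1-\delta_i)u(\theta_{i+1})-u(\theta_i)\big].$$

Hence $\nu u=0$ and $\nu u^2<\infty$. By Kac's formula, the bracket is square integrable and conditionally centered in the stationary chain. The same is true of $\delta_iu(\theta_{i+1})$. So the variables

$$\xi_i=f(\theta_i)+u(\theta_{i+1})-u(\theta_i)$$

are square integrable martingale differences. In particular, $u(\theta_1)-u(\theta_0)\in L^2$.

Lemma 1 applied to truncations of $u$, followed by Fatou's lemma, gives $E(u(\theta_m)-u(\theta_0))^2=O(m)$. The claim follows from $\sum_{i<m}f(\theta_i)=\sum_{i<m}\xi_i+u(\theta_0)-u(\theta_m)$. □

We also need a known inequality for normal distributions; see Amit [1].

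**Lemma 3.** *Suppose a normal law has precision matrix $Q\ge\eta\operatorname{diag}(Q)$ with $\eta>0$. Then, under that law, $\operatorname{Var}f\le\eta^{-1}\sum_i\|f-P_if\|^2$.*

*Proof.* Standardize the law. Let $\Pi_i$ be the orthogonal projection onto the hyperplane normal to the $i$th column of $Q^{1/2}$. On Hermite polynomials of degree $k\ge1$, viewed as symmetric tensors, $P_i$ acts as $\Pi_i^{\otimes k}\le\Pi_i\otimes I$. The matrix $\sum_i(I-\Pi_i)$ has the same eigenvalues as $\operatorname{diag}(Q)^{-1}Q$, and these are at least $\eta$. □

## 3. Proof of undecidability

### 3.1. A model attached to a matrix group

Let $T_1,\dots,T_K$ be nonsingular $d\times d$ integer matrices, and let $\Gamma$ be the group they generate. In this section, constants $c,C>0$ may depend on these matrices and on $\alpha$, and $\asymp$ denotes equality up to such constants.

The coefficient vector will contain three *registers* $x_1,x_2,x_3\in\mathbb R^d$. Write $x=(x_1,x_2,x_3)$. There are $K+2$ *links*, each involving two registers:

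$$A_kx=x_2-T_kx_1\quad(k\le K),\qquad A_{K+1}x=x_3-x_2,\qquad A_{K+2}x=x_1-x_3.$$

A *mode* is either a single link $\{k\}$ or a pair $\{k,k'\}$ of links with exactly one register in common. Two distinct modes are *adjacent* if one contains the other. No three modes are pairwise adjacent. The model has one parameter $\gamma_\sigma$ for each mode $\sigma$. Put

$$r=\sum_\sigma\gamma_\sigma,\qquad\rho_k=\sum_{\sigma\ni k}\gamma_\sigma.$$

List each pair of distinct nonadjacent modes once, as $\sigma\nsim\sigma'$. The vector $\beta$ consists of a scalar $\beta_1$, the registers, and a scalar $s_{\sigma\sigma'}$ for each listed pair. Given $\gamma$, their priors are independent:

$$\beta_1\sim\mathcal N(0,1),\qquad x\sim\mathcal N_{3d}(0,e^rI),\qquad s_{\sigma\sigma'}\sim\mathcal N(0,e^{-\gamma_\sigma}).$$

The observations are as follows.

| Rows | Response | Mean | Variance |
|---|---|---|---|
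| one row | $1$ | $\beta_1$ | $e^{-r}$ |
| $d$ rows for each link $k$ | $0$ | $A_kx$ | $e^{r-2\rho_k}$ |
| $d$ more rows for each link | $0$ | $0$ | $e^{-r}$ |
| one row for each $\sigma\nsim\sigma'$ | $1$ | $s_{\sigma\sigma'}$ | $e^{-\gamma_{\sigma'}}$ |

This is an instance of (1.1)–(1.3). The first row makes every variance conditional proper when $\beta_1\ne1$.

Under the posterior, $\beta_1$, $x$ and the $s_{\sigma\sigma'}$ are independent and normal given $\gamma$. We have

$$\beta_1\mid\gamma\sim\mathcal N\Big(\frac{e^r}{1+e^r},\frac1{1+e^r}\Big),\tag{3.1}$$

and $x$ is centered with precision form

$$Q_\gamma(x)=e^{-r}\Big(|x|^2+\sum_ke^{2\rho_k}|A_kx|^2\Big).\tag{3.2}$$

Integrating out $\beta$ gives the marginal density $\mu(\gamma)\propto e^{-\alpha r-U(\gamma)}h(\gamma)$, where

$$U(\gamma)=\sum_\sigma e^{-\gamma_\sigma}+\frac12\sum_{\sigma\nsim\sigma'}\frac1{e^{-\gamma_\sigma}+e^{-\gamma_{\sigma'}}},$$

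$$h(\gamma)=\frac{e^{-1/(2+2e^{-r})}}{\sqrt{1+e^{-r}}}\;\prod_{\sigma\nsim\sigma'}\big(e^{-\gamma_\sigma}+e^{-\gamma_{\sigma'}}\big)^{-1/2}\;\frac{\prod_ke^{d\rho_k}}{\det\big(I+\sum_ke^{2\rho_k}A_k^TA_k\big)^{1/2}}.$$

Suppose links $k$ and $k'$ have exactly register $j$ in common. The *face* $\mathcal C_{k,k'}$ is the set of nonnegative $\gamma$ supported on the modes $\{k\}$ and $\{k,k'\}$. We call $j$ its *pivot*.

**Lemma 4.**

*(i) If $\gamma$ is within distance $\Delta$ of a face $\mathcal C_{k,k'}$ with pivot $j$, then $U(\gamma)\le Ce^\Delta$. Moreover, for $x\neq0$, both $h(\gamma)$ and*

$$\frac{Q_\gamma(x)}{e^{-r}\big(|x_j|^2+e^{2\rho_k}|A_kx|^2+e^{2\rho_{k'}}|A_{k'}x|^2\big)}$$

*lie between $e^{-C(1+\Delta)}$ and $e^{C(1+\Delta)}$.*

*(ii) If $\Delta\ge\log(1+4U(\gamma))$, then all coordinates of $\gamma$ are at least $-\Delta$. Setting to zero those that do not exceed $\Delta$ gives a point of a face.*

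*(iii) The posterior is proper, and $E_\pi e^{\alpha'r+U/2}<\infty$ for $0\le\alpha'<\alpha$.*

*(iv) Multiplying each coordinate of $\gamma$ by a number in $[0,1]$ increases $U$ by at most $C$.*

*Proof.* (i) On the face, $\rho_k=r\ge\rho_{k'}\ge0$ and the other $\rho$'s vanish. Every nonadjacent pair has a zero coordinate. The map $x\mapsto(x_j,A_kx,A_{k'}x)$ is a linear bijection. These facts prove the case $\Delta=0$. The general case follows because the logarithms of the three quantities are Lipschitz in $\gamma$, uniformly in $x$.

(ii) We have $e^{-\gamma_\sigma}\le U$, and $e^{\min(\gamma_\sigma,\gamma_{\sigma'})}\le4U$ for $\sigma\nsim\sigma'$. So the modes with $\gamma_\sigma>\Delta$ are pairwise adjacent, and there are at most two of them.

(iii) By (i) and (ii), $h\le C(1+U)^C$ and $|\gamma|_1\le r+2q\log(1+4U)$. Hence $e^{(\alpha'-\alpha)r-U/2}h\le Ce^{-(\alpha-\alpha')|\gamma|_1}$.

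(iv) A term $e^{-\gamma_\sigma}$ ends up no larger than the maximum of $1$ and its old value. A pair term does not increase if both its coordinates are positive, and otherwise it ends up at most $1/2$. □

By (3.1), $\beta_1$ has moments of all orders.

The idea behind the construction is as follows. The vector $\gamma$ stays near the faces. When $r$ is large, one link is therefore always tight, and single-coordinate updates can barely move its two registers. A second link can tighten, after which the first can loosen. In this way a stored vector passes around the three registers and is multiplied by some $T_k^{\pm1}$ on each circuit. The variable $r$ can return to moderate values only if the stored vector becomes small. Whether that can happen quickly depends on $\Gamma$.

### 3.2. Contraction condition

**Proposition 2.** *If $2I\in\Gamma$, then for all bounded $f$ and all sufficiently large $L$,*

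$$\operatorname{Var}_\pi f\le L^C\mathcal E(f)+Ce^{-cL}\|f\|_\infty^2.\tag{3.3}$$

*Consequently, the conclusions of Proposition 1(a) hold.*

*Proof.* Write $a\preceq b$ for $a\le L^Cb$, with $C$ independent of $f$ and $L$. Put $W=\sum_i(f-P_if)^2$, so that $\pi W=\mathcal E(f)$.

We will condition on one register $x_j$, or on none. The latter case is denoted by $j=0$, and the argument $z$ below is then absent. Define:

- $\mu_j(\gamma,z)$, the posterior density of $(\gamma,x_j)$;
- $S_\gamma(z)=\min\{Q_\gamma(x):x_j=z\}$, the precision form of $x_j$ given $\gamma$, with $S_\gamma=0$ when $j=0$;
- $g_j(\gamma,z)=E[f\mid\gamma,x_j=z]$;
- $w_j(z)$, the integral of $W\pi$ over all other variables at $x_j=z$, so that $\int w_j=\mathcal E(f)$.

Tile $\mathbb R^q$ by cubes of side $1/L$. Let $\bar g_j(\gamma,z)$ be the Lebesgue average of $g_j(\cdot,z)$ over the tile containing $\gamma$. Our aim is to compare $f$ with the constant $\kappa=\bar g_0(0)$.

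For $j\ge1$, let $\mathcal C^j$ be the union of the faces with pivot $j$, and let $\mathcal C^0=\{0\}$. Call $(\gamma,z)$ *$j$-admissible* if

$$\operatorname{dist}(\gamma,\mathcal C^j)\le B_1\log L,\qquad|\gamma|_\infty\le3L,\qquad U(\gamma)+S_\gamma(z)\le3L.$$

The constant $B_1\ge3$ is fixed in Step 3, by estimates that do not use Steps 1 and 2. For $j\geq 1$ and $\operatorname{dist}(\gamma,\mathcal C^j)\le\Delta$, Lemma 4(i) shows that, up to factors $e^{\pm C(1+\Delta)}$,

$$S_\gamma(z)\ \text{ equals }\ e^{-r}|z|^2,\qquad\mu_j(\gamma,z)\ \text{ equals }\ e^{-(\alpha+d/2)r-U(\gamma)-S_\gamma(z)/2}.\tag{3.4}$$

**Step 1: moving $\gamma$ with one register held fixed.** Suppose $\operatorname{dist}(\gamma,\mathcal C^j)\le2B_1\log L$. Given $(\gamma,x_j)$, the remaining coefficients are normal. By Lemma 4(i), their precision matrix is within factors $L^{\pm C}$ of a diagonal matrix. Indeed, for $j\ge1$ the two links of the face involve different remaining registers, and for $j=0$ the form $Q_\gamma$ is within such factors of $|x|^2$. Lemma 3 gives

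$$E\big[(f-g_j)^2\mid\gamma,x_j\big]\preceq E[W\mid\gamma,x_j].\tag{3.5}$$

Now let $(\gamma,z)$ be $j$-admissible. Let $J$ be the cube of side $4/L$ centered at $\gamma$, and write $\operatorname{Var}_J$ for variance under the uniform law on $J$. We claim that

$$\mu_j(\gamma,z)\operatorname{Var}_Jg_j(\cdot,z)\preceq w_j(z).\tag{3.6}$$

Since $P_if$ does not depend on coordinate $i$, the Efron–Stein inequality gives $\operatorname{Var}_Jf(\beta,\cdot)\le|J|^{-1}\int_JW(\beta,\gamma')\,d\gamma'$. Hence, for any $\beta$ with $x_j=z$,

$$\operatorname{Var}_Jg_j(\cdot,z)\le\frac2{|J|}\int_J\big[W+(f-g_j)^2\big](\beta,\gamma')\,d\gamma'.\tag{3.7}$$

Given $(\gamma,x_j=z)$, the variable $H$ equals its conditional minimum plus half a chi-squared variable with at most $p$ degrees of freedom. That minimum is at most $U+S_\gamma(z)/2+1/2$. So the set of $\beta$ with $H(\beta,\gamma)\le3L+C$ has conditional probability at least $1/2$. On this set, (2.1) gives $\pi(\beta,\gamma)\le C\pi(\beta,\gamma')$ for all $\gamma'\in J$. Multiply (3.7) by $\pi(\beta,\gamma)$, integrate over this set, and apply (3.5). This proves (3.6).

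We draw two consequences. First, at most $L^C$ tiles contain admissible points, and the variance over the tile of $\gamma$ is at most $4^q\operatorname{Var}_J$. So (3.5) and (3.6) give

$$E\big[(f-\bar g_j(\gamma,x_j))^2;\ (\gamma,x_j)\text{ is }j\text{-admissible}\big]\preceq\mathcal E(f).\tag{3.8}$$

Second, fix $z$. Suppose $\gamma$ and $\gamma'$ are joined by a path of length $O(L)$, made of $j$-admissible points, along which $\mu_j(\cdot,z)\ge\eta$. Then

$$\eta\,\big(\bar g_j(\gamma,z)-\bar g_j(\gamma',z)\big)^2\preceq w_j(z).\tag{3.9}$$

To see this, mark $O(L^2)$ points on the path, at spacing at most $1/L$. The tiles of two consecutive points lie in the cube $J$ of the first. Thus (3.6) bounds each increment of $\bar g_j$, and Cauchy–Schwarz bounds their sum.

**Step 2: applying the group.** For a link $k$, one of its registers $j$, and an integer $0\le t\le L$, set

$$\gamma^{k,t}=(t\log4)\,\mathbf 1_{\{k\}},\qquad\psi_{k,j,t}(v)=\bar g_j(\gamma^{k,t},2^tv),$$

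where $\mathbf 1_\sigma$ is the coordinate vector of the mode $\sigma$. Note that $\gamma^{k,t}\in\mathcal C^j$. Write $\psi\approx_t\psi'$ if, for each fixed radius $B$,

$$4^{-\alpha t}\int_{|v|\le B}(\psi-\psi')^2\,dv\preceq\mathcal E(f),$$

uniformly in $t$. This relation can be chained a bounded number of times, and it is preserved by composition with a fixed invertible linear map. Only finitely many radii will be used.

Suppose $\gamma$ is within distance $1$ of $\mathcal C^j$, $r=t\log4+O(1)$ and $|z|=O(2^t)$. Then $U+S_\gamma(z)=O(1)$, and $\mu_j(\gamma,z)\asymp4^{-\alpha t}2^{-dt}$ by (3.4). Integrating (3.9) over $z$ therefore gives

$$\psi_{k,j,t}\approx_t\psi_{k',j,t}\quad\text{if $k$ and $k'$ have exactly register $j$ in common},\tag{3.10}$$

$$\psi_{k,j,t}(v)\approx_t\psi_{k,j,t-1}(2v)\quad\text{if }t\ge1.\tag{3.11}$$

For (3.10), the path consists of two segments meeting at $(t\log4)\mathbf 1_{\{k,k'\}}$. For (3.11), it is the segment from $\gamma^{k,t}$ to $\gamma^{k,t-1}$.

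Next we show that

$$\psi_{k,i,t}(v)\approx_t\psi_{k,j,t}(Tv)\quad\text{if }A_kx=x_j-Tx_i.\tag{3.12}$$

Let $\gamma$ lie in the tile of $\gamma^{k,t}$. Given $\gamma$, the pair $(x_i,A_kx)$ is centered normal with covariance comparable to $\operatorname{diag}(4^tI,4^{-t}I)$. So the density of $(\gamma,x_i,x_j)$ is at least $c4^{-\alpha t}$ wherever $|x_i|=O(2^t)$ and $|A_kx|=O(2^{-t})$. Put $a(z)=\bar g_i(\gamma^{k,t},z)$ and $b(z)=\bar g_j(\gamma^{k,t},Tz)$. Applying (3.8) to both registers gives

$$4^{-\alpha t}\iint_{|z|\le(B+1)2^t,\ |z-z'|\le2^{1-t}}\big(a(z)-b(z')\big)^2\,dz\,dz'\preceq\mathcal E(f).$$

Now write

$$a(z)-b(z)=[a(z)-b(z')]-[a(z'')-b(z')]+[a(z'')-b(z)].$$

Square this identity and average over $z',z''$ in the ball of radius $2^{-t}$ about $z$. It follows that $2^{-dt}\int_{|z|\le B2^t}(a-b)^2\,dz$ is at most a constant times the double integral above. This proves (3.12).

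Let $\psi_t=\psi_{K+2,1,t}$. For $k\le K$, alternating (3.10) and (3.12) gives

$$\begin{aligned}\psi_t(v)&\approx_t\psi_{k,1,t}(v)\approx_t\psi_{k,2,t}(T_kv)\approx_t\psi_{K+1,2,t}(T_kv)\\&\approx_t\psi_{K+1,3,t}(T_kv)\approx_t\psi_{K+2,3,t}(T_kv)\approx_t\psi_t(T_kv).\end{aligned}\tag{3.13}$$

By hypothesis, $\frac12I$ is a fixed finite product of the $T_k^{\pm1}$. Together with (3.11), this gives

$$\psi_t(v)\approx_t\psi_t(v/2)\approx_t\psi_{t-1}(v).$$

The constants here are uniform in $t$, the weight $4^{-\alpha t}$ decreases in $t$, and $t\le L$. So we can telescope and use Cauchy–Schwarz to get $\psi_t\approx_t\psi_0$. On the tile of the origin, (3.8) with $j=0$ and $j=1$ gives $\psi_0\approx_0\kappa$. Every $\psi_{k,j,t}$ occurs in (3.13), so

$$\psi_{k,j,t}\approx_t\kappa\quad\text{for all }k,j,t.\tag{3.14}$$

**Step 3: reaching the points $\gamma^{k,t}$.** Let $\mathcal G=\{U\le L,\ r\le L,\ Q_\gamma(x)\le L\}$. Since $Q_\gamma(x)\sim\chi^2_{3d}$, Lemma 4(iii) gives $\pi(\mathcal G^c)\le Ce^{-cL}$. Fix $\gamma$ with $U\le L$ and $r\le L$. Lemma 4(ii) applies with $\Delta=\log(1+4L)$, and $|\gamma|_\infty\le L+q\Delta$.

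*Case 1: $\max_\sigma\gamma_\sigma\le B_1\log L$.* The segment from $\gamma$ to $0$ is $0$-admissible. By Lemma 4(i) and (iv), $\mu\ge L^{-C}\mu(\gamma)$ along it. So (3.9) gives

$$\mu(\gamma)\big(\bar g_0(\gamma)-\kappa\big)^2\preceq\mathcal E(f).\tag{3.15}$$

*Case 2: some mode $\sigma$ has $\gamma_\sigma>B_1\log L$.* Let $\mathcal C_{k,k'}$ be a face given by Lemma 4(ii), with pivot $j$. Then $\sigma$ is $\{k\}$ or $\{k,k'\}$. Take any $z$ with $S_\gamma(z)\le L$. Move $\gamma$ along three segments:

1. Increase $\gamma_\sigma$ by $B_2\log L$, where $B_2$ is a constant chosen below.
2. Shrink to zero the coordinates that do not exceed $\Delta$.
3. Move within the face to $\gamma^{k,t}$, where $t=\lceil r/\log4\rceil$ is computed after the second segment.

The path depends only on $\gamma$. It stays within $\Delta$ of the face, $r$ changes along it by $O(\log L)$, and $t\le L$.

We first check that $U$ never exceeds $U(\gamma)+C$. If $\sigma'\neq\sigma$ is not adjacent to $\sigma$, then $\gamma_{\sigma'}\le\Delta$, and

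$$e^{\gamma_{\sigma'}}-e^{2\gamma_{\sigma'}-\gamma_\sigma}\le\big(e^{-\gamma_\sigma}+e^{-\gamma_{\sigma'}}\big)^{-1}\le e^{\gamma_{\sigma'}}.$$

Since $e^{2\Delta-\gamma_\sigma}\le1$, this handles the first segment. Lemma 4(iv) handles the second, and Lemma 4(i) the third.

Next we check that $S(z)$ never exceeds $S_\gamma(z)+1$. Let $x$ attain the minimum defining $S_\gamma(z)$. For each link in $\sigma$, change its register other than $j$ so that the link vanishes. Call the result $x'$. Links in $\sigma$ have $\rho\ge\gamma_\sigma-q\Delta$, so

$$|x'-x|\le C\sqrt L\,e^{r/2-\gamma_\sigma+q\Delta}.$$

If $k'\notin\sigma$, then $A_{k'}x'=A_{k'}x$. All links other than $k,k'$ have $\rho\le q\Delta$. Therefore

$$Q_\gamma(x')^{1/2}\le S_\gamma(z)^{1/2}+C\sqrt L\,e^{2q\Delta-\gamma_\sigma}.$$

Take $B_1=2q+3$. Then $Q_\gamma(x')\le S_\gamma(z)+1$ for large $L$. Increasing $\gamma_\sigma$ decreases every nonzero term of $Q_\gamma(x')$, which settles the first segment.

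By (3.2), $|z|^2\le Le^{r}$ at the start of the path. Hence $e^{-r}|z|^2\le L^{1-B_2}e^{q\Delta}$ on the other two segments. By (3.4), we can fix $B_2$ so large that $S(z)\le1$ there and $|z|\le2^t$.

The whole path is thus $j$-admissible, and (3.4) shows that $\mu_j(\cdot,z)\ge L^{-C}\mu_j(\gamma,z)$ along it. At the endpoint, this says that $\mu_j(\gamma,z)\preceq4^{-\alpha t}2^{-dt}$. So by (3.9),

$$\mu_j(\gamma,z)\big(\bar g_j(\gamma,z)-\kappa\big)^2\preceq w_j(z)+4^{-\alpha t}2^{-dt}\big(\psi_{k,j,t}(2^{-t}z)-\kappa\big)^2.$$

Integrating over $z$ and using (3.14) gives

$$\int_{S_\gamma(z)\le L}\mu_j(\gamma,z)\big(\bar g_j(\gamma,z)-\kappa\big)^2\,dz\preceq\mathcal E(f).\tag{3.16}$$

Now integrate (3.15) and (3.16) over $\gamma$, which ranges over a set of volume at most $L^C$. Combined with (3.8), this gives $E[(f-\kappa)^2;\mathcal G]\preceq\mathcal E(f)$. Since $|\kappa|\le\|f\|_\infty$, (3.3) follows.

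**Step 4: mixing and the CLT.** Inequality (3.3) is a weak Poincaré inequality, and we use it in the usual way; see [2]. Let $\pi f=0$, $\|f\|_\infty\le1$, $a_m=\|P^mf\|^2$ and $\eta=N^{-2}L^{-C}$. By Lemma 1 and (3.3),

$$a_{m+1}\le(1-\eta)a_m+\eta Ce^{-cL},\qquad\text{so}\qquad a_m\le e^{-\eta m}+Ce^{-cL}.$$

Taking $L=m^{1/(C+1)}$ and $f=1_B-\pi(B)$ gives the bound on $\operatorname{mix}(m)$. Ibragimov's theorem [15] gives (1.4) whenever $\pi|f|^{2+\delta}<\infty$ and $\sum_m\operatorname{mix}(m)^{\delta/(2+\delta)}<\infty$, so the CLT follows. □

### 3.3. Trapping condition

**Proposition 3.** *Let $\alpha\in(0,1]$. Suppose there is an open ball $B_0\subset\mathbb R^d$ such that*

$$|gz|\ge1\quad\text{and}\quad\|g^{-1}\|\le|gz|^{1+\alpha/2}\qquad\text{for all }g\in\Gamma,\ z\in B_0.\tag{3.17}$$

*Then the conclusions of Proposition 1(b) hold.*

*Proof.* Let $b:\mathbb R^d\to[0,1]$ be Lipschitz, zero outside $B_0$, and equal to $1$ on a smaller ball $B_0'$. Define

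$$\Phi(z)=\sup_{g\in\Gamma}b(g^{-1}z).$$

This function is $\Gamma$-invariant. If $b(g^{-1}z)\ne0$, then (3.17) gives $|z|\ge1$ and $\|g^{-1}\|\le|z|^{1+\alpha/2}$. Hence $\Phi(z)=0$ for $|z|<1$, and

$$|\Phi(z)-\Phi(z')|\le C\max(|z|,|z'|)^{1+\alpha/2}|z-z'|.\tag{3.18}$$

For large $R$, our test function is

$$\varphi(\theta)=\operatorname{median}\big\{\Phi(x_1/R),\Phi(x_2/R),\Phi(x_3/R)\big\}.$$

It takes values in $[0,1]$ and vanishes when $|x|<R$. We claim that

$$\|\varphi\|^2\ge cR^{-2\alpha},\qquad\mathcal E(\varphi)\le CR^{-4-\alpha}.\tag{3.19}$$

For the first bound, let $\gamma$ lie in the unit cube about $(2\log R)\mathbf 1_{\{K+2\}}$. By Lemma 4(i), $\mu(\gamma)\asymp R^{-2\alpha}$ there. The conditional covariances of $x_1$ and $x_1-x_3$ are comparable to $R^2I$ and $R^{-2}I$. So, with conditional probability at least $c$, both $x_1/R$ and $x_3/R$ lie in $B_0'$, and then $\varphi=1$.

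For the second bound, use Lemma 4(ii) to choose, as a function of $\gamma$, a link $k$ with $\rho_k\ge r-q\log(1+4U)$. Write $A_kx=x_j-Tx_i$. The median lies between $\Phi(x_j/R)$ and $\Phi(x_i/R)=\Phi(Tx_i/R)$. By (3.18), it differs from each of them by at most

$$CR^{-2-\alpha/2}|x|^{1+\alpha/2}|A_kx|.$$

The function $\varphi$ depends only on $x$. For each scalar coordinate of $x$, one of the two approximations, chosen according to $\gamma$, does not involve that coordinate. Conditional expectation is the best such approximation in $L^2$, so

$$\mathcal E(\varphi)\le CR^{-4-\alpha}E\big[|x|^{2+\alpha}|A_kx|^2\big].$$

By (3.2), the conditional covariances of $x$ and $A_kx$ are at most $e^rI$ and $e^{r-2\rho_k}I$. Thus

$$E\big[|x|^{2+\alpha}|A_kx|^2\mid\gamma\big]\le Ce^{\alpha r/2}(1+4U)^{2q},$$

which is integrable by Lemma 4(iii). This proves (3.19).

Let $\nu_R$ be the probability measure proportional to $\varphi^2\pi$. For $|u|\le1$, stationarity, Lemma 1 and (3.19) give

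$$|\nu_RP^iu-\nu_Ru|\le\frac{E|\varphi^2(\theta_i)-\varphi^2(\theta_0)|}{\|\varphi\|^2}\le\frac{4\sqrt{i\,\mathcal E(\varphi)}}{\|\varphi\|}\le C\sqrt{iR^{\alpha-4}}.$$

Take $R=m^{2/5}$. Since $\alpha\le1$,

$$\max_{i\le m}\|\nu_RP^i-\nu_R\|_{TV}\to0\qquad(m\to\infty).\tag{3.20}$$

The set $A=\{|x|\ge R\}$ has $\nu_R(A)=1$ and $\pi(A)\to0$. Writing $\varphi^2$ as an average of indicators, we get, for large $m$,

$$\operatorname{mix}(m)\ge\|\varphi\|^2\big(\nu_RP^m(A)-\pi(A)\big)\ge cm^{-4\alpha/5}\ge cm^{-\alpha}.$$

We turn to the CLT. If $f=1\{\beta\in B\}$ with $B$ as in Proposition 1(b), then $\nu_Rf=0$ for large $R$, while $\pi f>0$.

If $f=\beta_1$, note that for each fixed $r_0$,

$$\pi(r\le r_0,\ |x|\ge R)\le Ce^{-cR^2}=o(\|\varphi\|^2).$$

So $r\to\infty$ in $\nu_R$-probability, and (3.1) gives $\nu_Rf\to1>\pi f$. Also, $\nu_RP^if^2\le2$ for every $i\ge0$, because $\varphi$ does not involve $\beta_1$ and each sweep redraws $\beta_1$ from (3.1). By Cauchy–Schwarz and (3.20), $\nu_RP^if-\nu_Rf\to0$ uniformly in $i\le m$.

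In both cases, the sum $S_m=\sum_{i<m}(f(\theta_i)-\pi f)$ satisfies $|E_{\nu_R}S_m|\ge cm$ for large $m$. Therefore

$$E_\pi S_m^2\ge E_\pi\big[\varphi^2(\theta_0)S_m^2\big]\ge\|\varphi\|^2(E_{\nu_R}S_m)^2\ge cm^{2-4\alpha/5}\ge cm^{6/5}.$$

By Lemma 2, the CLT fails. □

It remains to show that the word problem can be encoded in the choice between the two conditions. The following result is proved in the appendix.

**Proposition 4.** *Fix $\alpha>0$ and a finitely presented group $G$. From a word $w$ one can compute nonsingular $4\times4$ integer matrices $T_1,\dots,T_K$ with the following properties. The number $K$ is fixed, and only four entries of $T_K$ depend on $w$. If $w=1$ in $G$, then $2I\in\Gamma$. If $w\ne1$ in $G$, then (3.17) holds for some open ball $B_0$.*

Each entry of $T_K$ appears exactly once in the design matrix of Section 3.1. Proposition 1 therefore follows from Lemma 4(iii) and Propositions 2–4.

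## 4. Discussion

Proposition 1 shows that any algorithm that certifies Monte Carlo standard errors for coordinatewise conjugate samplers must, on some inputs, give a wrong answer or no answer. Convergence rates cannot be determined even roughly, since $\alpha$ can be as small as we like.

There is also a consequence for provability. Take $\alpha=1$, take $G$ with unsolvable word problem, and suppose that ZFC is consistent. The words for which ZFC proves that the CLT for $\beta_1$ fails form a recursively enumerable subset of $\{w:w\neq1\}$. The latter set is not recursively enumerable. So for some integer design the CLT fails, and ZFC cannot prove that it fails.

The result is a worst-case one. The dimensions are fixed but large, the data satisfy exact relations, and the same parameter enters some variances directly and others through its reciprocal. The trapping argument needs the registers to be updated separately. It therefore says nothing against samplers that draw $\beta$ in one block, such as the one analyzed in [17]. We do not claim that the chains in case (a) are geometrically ergodic, and we leave open whether geometric ergodicity is decidable for the coordinatewise sampler of (1.1)–(1.3).

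## 5. Appendix

*Proof of Proposition 4.* We add a central coordinate to Mihailova's fiber product [20]. To control it, we use a bounded flow with positive divergence, of the kind that Block and Weinberger [8] associate with nonamenability.

**An abstract group.** Write $G=\langle\mathcal S\mid\mathcal R\rangle$. Let $F$ be the free group on $\mathcal S$ and four new letters $s,t,a,b$, and let $|g|$ be word length in $F$. With $[g,h]=ghg^{-1}h^{-1}$, put

$$w_1=[w,s],\qquad w_2=[w,t],\qquad u=[w_1,a][w_2,b].$$

Let $\Lambda$ be the subgroup of $F\times F\times\mathbb Z$ generated by

$$(g,g,0)\ \text{ for each letter }g,\qquad(1,h,0)\ \text{ for each }h\in\mathcal R,\qquad(1,u,1).$$

Suppose $w=1$ in $G$. Then $u$ is in the normal closure of $\mathcal R$ in $F$. Conjugating by diagonal elements and multiplying shows that $(1,u,0)\in\Lambda$. Hence $(1,1,1)\in\Lambda$.

Suppose instead that $w\ne1$ in $G$. We claim that

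$$|k|\le|g|+|h|\qquad\text{for all }(g,h,k)\in\Lambda.\tag{5.1}$$

Let $\Omega$ be the free product $G*\langle s\rangle*\langle t\rangle$. When a reduced word in $w_1,w_2$ is put into normal form in $\Omega$, no letter $s^{\pm1}$ or $t^{\pm1}$ cancels. So $w_1$ and $w_2$ generate a free group of rank two. The graph on $\Omega$ with edges $\{\omega,w_i\omega\}$ is therefore a disjoint union of $4$-regular trees.

Choose a root in each tree and define a flow as follows. A vertex that receives nothing sends one unit to one child. A vertex that receives one unit from its parent sends one unit to each of two children. Every vertex then has net outflow $1$. Let $f_i(\omega)\in\{-1,0,1\}$ be the signed flow from $w_i\omega$ to $\omega$. Then

$$\sum_{i=1}^2\big(f_i(w_i^{-1}\omega)-f_i(\omega)\big)=1\qquad\text{for all }\omega\in\Omega.\tag{5.2}$$

Form the semidirect product $\mathbb Z^\Omega\rtimes\Omega$, with the action $(g\cdot f)(\omega)=f(g^{-1}\omega)$. Define a homomorphism $\Psi$ from $F$ to this group by

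$$\Psi(g)=(0,g)\ \text{ for }g\in\mathcal S\cup\{s,t\},\qquad\Psi(a)=(f_1,1),\qquad\Psi(b)=(f_2,1).$$

It sends each element of $\mathcal R$ to the identity. By (5.2), it sends $u$ to the central element $(\mathbf 1,1)$, where $\mathbf 1$ is the constant function.

The triples satisfying $\Psi(h)=\Psi(g)(\mathbf 1,1)^k$ form a subgroup that contains the generators of $\Lambda$. So $\Psi(g^{-1}h)=(k\mathbf 1,1)$ for every $(g,h,k)\in\Lambda$. Each letter of $g^{-1}h$ contributes at most $1$ to the supremum norm of the first component. This proves (5.1).

**Matrices.** We use the classical ping-pong argument. Let $g_1,\dots,g_{n_0}$ be the letters of $F$. For $0\le i\le2n_0$, put $e_i=(1,i)^T$. Choose closed double cones $\mathcal K_i\subset\mathbb R^2$ that meet only at $0$, with $e_i$ in the interior of $\mathcal K_i$. For an integer $M$, define $E_i\in SL_2(\mathbb Z)$ by

$$E_i^{\pm1}v=v\pm M\det(e_i,v)\,e_i.$$

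For $v\in\mathcal K_j$ with $j\ne i$, we have $|\det(e_i,v)|\ge c|v|$. So for all large $M$, with constants depending only on the cones,

$$E_i^{\pm1}v\in\mathcal K_i,\qquad|E_i^{\pm1}v|\ge cM|v|,\qquad\|E_i^{\pm1}\|\le CM.$$

Define a homomorphism $\chi:F\to SL_2(\mathbb Z)$ by $\chi(g_i)=E_{2i-1}E_{2i}$. A reduced word in $F$ becomes a product in which consecutive factors have different indices. Therefore

$$|\chi(g)v|\ge(cM)^{2|g|}|v|\quad(v\in\mathcal K_0),\qquad\|\chi(g)^{-1}\|\le(CM)^{2|g|}.$$

Fix $M$, independently of $w$, so large that also $cM\ge2$ and $2CM\le(cM/2)^{1+\alpha/2}$. Let $T_1,\dots,T_K$ be the images of the generators of $\Lambda$ under the homomorphism

$$(g,h,k)\longmapsto2^k\operatorname{diag}\big(\chi(g),\chi(h)\big).$$

These are integer matrices. Only the lower block of $T_K=2\operatorname{diag}(I,\chi(u))$ depends on $w$.

If $w=1$, then $\Gamma$ contains the image of $(1,1,1)$, which is $2I$.

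If $w\ne1$, choose a ball $B_0\subset\mathbb R^4$ such that both halves of each of its points lie in $\mathcal K_0$ and have norm at least $1$. Let $T\in\Gamma$ be the image of $(g,h,k)\in\Lambda$, and put $l=\max(|g|,|h|)$. By (5.1), $|k|\le2l$. Hence, for $z\in B_0$,

$$|Tz|\ge(cM/2)^{2l}\ge1,\qquad\|T^{-1}\|\le(2CM)^{2l}\le|Tz|^{1+\alpha/2}.$$

This is (3.17). □
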